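# The Price of Action-Only Recommendations to a CVaR Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a sender loses by giving simple recommendations to a receiver who ranks actions by Conditional Value-at-Risk. Chen (2026) showed that signals inducing the same action cannot always be merged, and recovered the optimum by labeling each recommendation with a CVaR facet. We determine what these labels are worth to a sender who wants one particular action taken. With two actions, action-only recommendations secure half of the optimum, and this is tight at every risk level $r$. Our main result gives the exact worst-case ratio for every number of labels. The ratio converges to $\max\{r,1-r\}$ rather than to one. With three actions, no fixed number of labels secures a positive fraction of the optimum. For integer payoffs of size at most $H$, near-optimality takes $O(1)$ labels against a safe alternative, $\Theta(\log H)$ against one risky alternative, and $\Theta(H)$ against two. All schemes are exactly incentive compatible.

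## 1. Introduction

In Bayesian persuasion, a sender designs the information on which a receiver acts (Kamenica and Gentzkow, 2011). If the receiver maximizes expected utility, it is enough to tell her what to do. An alert system for a yes-or-no decision then needs only two messages.

This fails when the receiver uses Conditional Value-at-Risk (CVaR). Chen (2026) exhibits two signals that each induce an action, while their merger does not. The remedy there is to attach the active CVaR facet to each recommendation, which gives an exact linear program. A single action may then carry as many labels as there are states.

We ask what happens when the sender cannot use so many labels. The failure of merging does not settle this, because the sender can also take signals apart and build new ones from the pieces. Our basic operation splices the *rival action's worst outcomes* under one signal onto the *target action's best outcomes* under another. The result induces the target whenever the first signal has the lower CVaR threshold.

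With two actions, splicing shows that one label secures half of the optimum, whatever the prior, payoffs, risk level and number of states. A refinement gives the exact guarantee for $K$ labels:

$$
R_K(r)=\frac{S_K}{1+S_K},\qquad S_K=1+\beta+\dots+\beta^{K-1},\qquad \beta=\frac{|1-2r|}{\max\{r,1-r\}}. \tag{1}
$$

At $r=1/4$ these ratios are $1/2,\ 5/8,\ 19/28,\dots$, with limit $3/4$. At $r=1/2$ they all equal $1/2$, so no fixed number of labels improves on a single one in the worst case.

The answer depends sharply on the receiver's alternatives. Against a safe action, the exact ratio is $K/(K+r)$. Against two risky actions, it falls to order $K/m$ with $m$ states. The three cases remain separated when payoffs have bounded precision.

### 1.1. Related Work

The closest work is Chen (2026), whose model and facet revelation principle we use. Failures of direct recommendation for other nonstandard receivers appear in Lipnowski and Mathevet (2018), de Clippel and Zhang (2022), and Anunrojwong et al. (2024). The last paper gives a two-action example with a max-affine utility in which two signals achieve at most $3/8$ of the optimum. Our guarantee rules out such a gap for CVaR, so it does not follow from max-affinity alone. Weber (2006) relates closure of acceptance sets under mixing to dynamic consistency of risk measures.

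Dughmi et al. (2016), Gradwohl et al. (2022), and Aybas and Turkel (2026) study message limits under expected utility, where the limit binds only below the number of actions. Aybas and Turkel show that $k$ messages retain a fraction $k(k-1)/(n(n-1))$ of the value of $n\ge k$ messages. Bounds of this kind vanish as the optimal scheme grows. To our knowledge, ours are the first guarantees for CVaR that keep exact incentives and do not depend on the number of states.

Two of our arguments have analogues elsewhere. Passing mass between consecutive sorted groups resembles linear grouping in bin packing (Fernandez de la Vega and Lueker, 1981). The three-action construction uses the idea that background risk weakens first-order risk aversion (Barberis et al., 2006).

## 2. Model

Let $\Omega$ be a set of $m$ states with prior $\mu_0$. The receiver has a *target* action with payoff $X:\Omega\to\mathbb R$ and finitely many *rival* actions, whose payoffs we denote by $Y$. A rival is *safe* if its payoff is constant. At posterior $\mu$, she values a payoff $Z$ at

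$$
\mathrm{CVaR}^\mu_r(Z)=\max_{b\in\mathbb R}\Big\{b-\frac1r\,\mathbb E_\mu(b-Z)^+\Big\},
$$

where $r\in(0,1)$ (Rockafellar and Uryasev, 2002). This is the mean of the lowest $r$-fraction of outcomes. The sender maximizes the probability that the target is chosen, and ties favor the sender.

We identify a signal with the vector $\nu\in\mathbb R_+^\Omega$ of joint probabilities of that signal and each state. Write $|\nu|$ for its mass and $\langle Z,\nu\rangle=\sum_\omega Z(\omega)\nu(\omega)$. Call $\nu$ *accepted* if $\nu=0$ or the target is a best response at $\nu/|\nu|$. The value of $K$ labels is

$$
V_K=\max\Big\{\sum_{k=1}^K|\nu_k| \;:\; \nu_1,\dots,\nu_K\text{ accepted},\ \ \sum_{k=1}^K\nu_k\le\mu_0\Big\}.
$$

The unused mass forms one residual signal, to which the receiver also best responds.

Let $V$ be the unrestricted optimal value. Accepted signals with the same maximizing threshold $b$ can be merged, and this threshold can be taken among the values of $X$ (Chen, 2026, Proposition 1 and Theorem 2). Hence $V_K=V$ once $K$ reaches the number of distinct values of $X$. Keeping the $K$ heaviest labels gives the baseline $V_K\ge (K/m)V$ for $K\le m$. All ratios below are over instances with $V>0$.

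## 3. Exact Guarantees with Two Actions

A *marking* of $\nu$ is a vector $\tau$ with $0\le\tau\le\nu$ and $|\tau|=r|\nu|$. Given a threshold $b$ and a rival $Y$, define the *credit* of marked mass and the *debit* of unmarked mass by

$$
C_b(\tau)=\langle\min(X,b)-Y,\tau\rangle,\qquad D_b(\zeta)=\langle(b-X)^+,\zeta\rangle .
$$

Both are linear in the mass and nondecreasing in $b$. The target is weakly preferred to $Y$ at $\nu$ if and only if some threshold and marking satisfy

$$
C_b(\tau)\ge D_b(\nu-\tau). \tag{2}
$$

The proof is in Appendix A.

Now suppose there is one rival. For an accepted posterior $\mu$, let $b(\mu)$ be the lower $r$-quantile of $X$. Let $T(\mu)\le\mu$ be a portion of mass $r$ on which $Y$ is lowest. Let $U(\mu)\le\mu$ be a portion of mass $1-r$ on which $X$ is highest.

**Example 1 (Splicing where merging fails).** In Example 1 of Chen (2026), $r=1/2$, $X=(\frac15,1,\frac15)$ and $Y=(0,\frac45,\frac45)$. The prior is the average of the accepted posteriors $\mu=(\frac12,\frac1{10},\frac25)$ and $\mu'=(\frac1{10},\frac9{10},0)$, but is not itself accepted.

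The thresholds are $b(\mu)=\frac15$ and $b(\mu')=1$. The spliced posterior is $T(\mu)+U(\mu')=(\frac12,\frac12,0)$, where the target has value $\frac15$ and the rival has value $0$. It can be induced with probability $\frac12$. The remaining posterior is $(\frac1{10},\frac12,\frac25)$, where the rival is preferred.

**Proposition 1 (Splicing).** *Let $\mu,\mu'$ be accepted posteriors with $b(\mu)\le s\le b(\mu')$. Then $C_s(T(\mu))\ge0$ and $D_s(U(\mu'))=0$. In particular, $T(\mu)+U(\mu')$ is accepted.*

The proof is in Appendix A. To apply it, sort the accepted signals of an optimal scheme by threshold and cut their total probability in half. The $T$-parts of the lower half and the $U$-parts of the upper half form one accepted signal of mass $V/2$.

With more labels, we would like each original signal to give its $U$-part to a lower label and its $T$-part to a higher one. The obstacle is that these parts can overlap. The next theorem gives the exact cost of the overlap.

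**Theorem 2 (Exact ratio).** *Fix $r\in(0,1)$ and $K\ge1$. Over all two-action instances,*

$$
\inf\frac{V_K}{V}=R_K(r),
$$

*where $R_K(r)$ is given by (1). In particular, $R_1(r)=1/2$ and $\sup_K R_K(r)=\max\{r,1-r\}$.*

Appendix B constructs the $K$ signals explicitly from any optimal scheme, such as the output of Chen's linear program. Appendix C gives the matching instances.

The same ratio holds if we limit the total number of messages to $K+1$. Such a scheme can exceed $V_K$ only if all its messages are accepted, and our hard instances have $V_{K+1}<1$.

An action-only scheme must also make the recommendation of the rival incentive compatible. This requirement does not lower the guarantee.

**Corollary 3 (Action-only recommendations).** *Every two-action instance has an incentive-compatible scheme with at most one signal per action that recommends the target with probability at least $V/2$. The constant is optimal for every $r$.*

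Against a safe rival, $T$ and $U$ can be chosen to partition the posterior. The loss then vanishes as $K$ grows.

**Theorem 4 (Safe rival).** *Over all two-action instances with a safe rival, $\inf V_K/V=K/(K+r)$.*

The proofs are in Appendices B and D.

## 4. More Actions and Finite Precision

Splicing needs one portion of the posterior that is the lower tail of every rival. Such a portion exists if a single ordering of the states makes all rival payoffs nondecreasing, and then $V_1\ge V/2$ holds for any number of actions. Without a common ordering, two rivals already make the baseline $K/m$ tight up to a constant depending on $r$.

**Theorem 5 (Three actions).** *Fix $r\in(0,1)$ and let $G=\lceil2/(1-r)\rceil+1$. For every $n$, there is a three-action instance with $3n$ states and integer payoffs in $[0,G(n+1)]$ such that $V=1$ and*

$$
V_K\le\frac{GK}{rn}\qquad\text{for every }K.
$$

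The hard instances for Theorem 2 use exponentially large payoffs, while those for Theorem 5 do not. This difference is unavoidable. For a class of instances, let $K^*(H,\epsilon)$ be the least $K$ that guarantees $V_K\ge(1-\epsilon)V$ whenever all receiver payoffs lie in $\{0,1,\dots,H\}$.

**Theorem 6 (Labels and payoff precision).** *Fix $r,\epsilon\in(0,1)$.*

1. *With one safe rival, $K^*(H,\epsilon)\le\lceil r/\epsilon\rceil$.*
2. *With one arbitrary rival, $K^*(H,\epsilon)=O(\epsilon^{-2}\log(2H/\epsilon))$, uniformly in $r$. If $\epsilon<\min\{r,1-r\}$, then $K^*(H,\epsilon)=\Theta_{r,\epsilon}(\log H)$.*
3. *With two or more rivals, $K^*(H,\epsilon)=\Theta_{r,\epsilon}(H)$.*

The proofs are in Appendix E. Appendix F extends the constant-factor guarantee to each fixed finite mixture of CVaR levels, and shows that it fails for some spectral risk measures.

## 5. Conclusion

The cost of losing the revelation principle under CVaR is governed by the receiver's alternatives. In a binary decision, facet labels can at most double the sender's value. A fixed number of labels recovers part of the difference, and logarithmically many in the payoff range recover almost all of it. With a third action, a constant fraction of the value can require a constant fraction of all facet labels.

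## Appendix A. Tail Certificates

**Lemma 7 (Certificate).** *At a nonzero $\nu$, the target is weakly preferred to $Y$ if and only if (2) holds for some $b$ and some marking $\tau$. In that case it holds with $b$ the lower $r$-quantile of $X$ and $\tau$ any marking that minimizes $\langle Y,\tau\rangle$. Strict inequality in (2) implies strict preference.*

**Proof** For every payoff $Z$, threshold $b$ and marking $\tau$,

$$
\langle Z,\tau\rangle\ \ge\ \langle\min(Z,b),\tau\rangle-\langle(b-Z)^+,\nu-\tau\rangle\ =\ r|\nu|b-\langle(b-Z)^+,\nu\rangle .
$$

Equality holds when $\tau$ takes the lowest values of $Z$ and $b$ is its lower $r$-quantile. So $r|\nu|\,\mathrm{CVaR}_r(Z)$ is both the minimum of the left side over $\tau$ and the maximum of the right side over $b$. Now

$$
C_b(\tau)-D_b(\nu-\tau)=\big[r|\nu|b-\langle(b-X)^+,\nu\rangle\big]-\langle Y,\tau\rangle .
$$

Its maximum over $(b,\tau)$ is therefore $r|\nu|\,(\mathrm{CVaR}_r(X)-\mathrm{CVaR}_r(Y))$, attained at the stated pair. ∎

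**Proof of Proposition 1** Write $b=b(\mu)$ and $T=T(\mu)$. Monotonicity in the threshold and Lemma 7 give $C_s(T)\ge C_b(T)\ge D_b(\mu-T)\ge0$. On the support of $U(\mu')$ we have $X\ge b(\mu')\ge s$, so its debit is zero. The spliced vector has mass one, and marking $T$ gives (2). ∎

The constructions below share the following *sorted layout*. Arrange the finitely many accepted posteriors of an optimal scheme along $[0,V]$ in nondecreasing order of threshold, giving each a length equal to its probability. Write $\mu_t,b_t,T_t,U_t$ for the objects at position $t$. Then $\int_0^V\mu_t\,dt\le\mu_0$.

When $[0,V]$ is cut into consecutive intervals $I_0,\dots,I_K$, we choose separators $s_1,\dots,s_K$ with $b_t\le s_k$ before $I_k$ and $b_t\ge s_k$ from $I_k$ onward.

## Appendix B. The Two-Action Guarantee

For an accepted posterior $\mu$ with parts $T,U$ and threshold $b$, define statewise

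$$
Q=\min(T,U),\qquad B=T-Q,\qquad N=U-Q,\qquad P=\mu-\max(T,U).
$$

These vectors are nonnegative and sum to $\mu$. The lower tail of $Y$ is $B+Q$, and the lower tail of $X$ is $\mu-U=B+P$. Consequently,

$$
|P|=|Q|\le\min\{r,1-r\},\qquad \langle X,B+P\rangle\ge\langle Y,B+Q\rangle. \tag{3}
$$

Also $X\le b$ on the supports of $B$ and $P$, and $X\ge b$ on those of $Q$ and $N$.

For $r\le1/2$ we will simply remove the overlap $Q$ from $U$. For $r>1/2$ unmarked mass is scarce, so we would rather remove the overlap from $T$. That could make the credit negative. The next lemma avoids this by using part of $P$.

**Lemma 8 (Splitting).** *Let $r>1/2$, let $\mu$ be an accepted posterior with threshold $b$, and let $s\le b$. There are nonnegative vectors $\alpha,\tau,\zeta$ with $\alpha+\tau+\zeta\le\mu$ such that*

$$
|\alpha|\ge2r-1,\qquad|\tau|\le1-r,\qquad|\zeta|=1-r,\qquad C_b(\alpha)\ge0,\qquad C_s(\tau)\ge D_s(\zeta).
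$$

**Proof** If $Q=0$, take $\alpha=T$, $\tau=0$ and $\zeta=U$. Otherwise let $\bar Q=Q/|Q|$ and $y=\langle Y,\bar Q\rangle$. Let $P'$ be the restriction of $P$ to $\{X>y\}$, and let $p=|P'|\le|Q|$. Put

$$
x=\frac{\langle X-y,P'\rangle}{b-y},
$$

with $x=0$ if $P'=0$. Since $y<X\le b$ on the support of $P'$, we have $0\le x\le p$. Define

$$
\alpha=B+x\bar Q,\qquad \zeta=N+P'+(|Q|-p)\bar Q,\qquad \tau=\begin{cases}(p-x)\bar Q,& s>y,\\ 0,& s\le y.\end{cases}
$$

Their sum is at most $\mu$. We have $|\zeta|=|N|+|Q|=1-r$, and the other two mass bounds follow from $|Q|\le1-r$. By (3),

$$
C_b(\alpha)=\langle X-Y,B\rangle+\langle X-y,P'\rangle\ \ge\ \langle X-Y,B\rangle+\langle X-y,P\rangle\ \ge\ 0 .
$$

Only $P'$ can contribute to $D_s(\zeta)$. If $s\le y$, it contributes nothing. If $y<s\le b$, convexity gives

$$
(s-z)^+\le(s-y)\frac{b-z}{b-y}\qquad\text{for }z\in[y,b],
$$

because the two sides agree at both endpoints. Summing against $P'$ gives $D_s(\zeta)\le(s-y)(p-x)=C_s(\tau)$. ∎

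**Proof of the guarantee in Theorem 2** Use the sorted layout and put $\ell=V/(1+S_K)$.

*Case $r\le1/2$.* Here $\beta=(1-2r)/(1-r)$. Give $I_0,\dots,I_K$ the lengths

$$
\beta^{K-1}\ell,\ \dots,\ \beta\ell,\ \ell,\ \ell .
$$

For $t\in I_K$ let $\zeta_t=U_t$. For other $t$, choose $0\le\zeta_t\le N_t$ of mass $1-2r$, which is possible because $|N_t|=1-r-|Q_t|\ge1-2r$. Define

$$
\nu_k=\int_{I_{k-1}}T_t\,dt+\int_{I_k}\zeta_t\,dt,\qquad k=1,\dots,K.
$$

The first term has mass $r|I_{k-1}|$. By the choice of lengths, the second has mass $(1-r)|I_{k-1}|$. So the first term is a marking, and Proposition 1 gives (2) at threshold $s_k$.

Outside $I_K$ we have $T_t+\zeta_t\le\mu_t$, and on $I_K$ only $U_t$ is used. Hence $\sum_k\nu_k\le\mu_0$. The total mass is $S_K\ell=R_K(r)V$.

*Case $r>1/2$.* Here $\beta=(2r-1)/r$. Give $I_0,\dots,I_K$ the lengths

$$
\ell,\ \ell,\ \beta\ell,\ \dots,\ \beta^{K-1}\ell .
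$$

For $t\in I_0$ let $\alpha_t=T_t$. For $t\in I_k$ with $k\ge1$, take $\alpha_t,\tau_t,\zeta_t$ from Lemma 8 with $s=s_k$. The choice of lengths gives

$$
\Big|\int_{I_{k-1}}\alpha_t\,dt\Big|\ \ge\ r|I_k|\ \ge\ \Big|\int_{I_k}\tau_t\,dt\Big| .
$$

We can therefore choose $\lambda_k\in[0,1]$ so that the bracket in

$$
\nu_k=\Big[\lambda_k\int_{I_{k-1}}\alpha_t\,dt+\int_{I_k}\tau_t\,dt\Big]+\int_{I_k}\zeta_t\,dt
$$

has mass $r|I_k|$. The last term has mass $(1-r)|I_k|$, so the bracket is a marking.

At threshold $s_k$, each $\alpha_t$ with $t\in I_{k-1}$ has nonnegative credit because $b_t\le s_k$. The credit of each $\tau_t$ covers the debit of $\zeta_t$. Thus $\nu_k$ is accepted. Each position supplies at most $\mu_t$, and the total mass is again $S_K\ell$. ∎

**Proof of Corollary 3** Let $g(\nu)$ be the CVaR of the target minus that of the rival at $\nu/|\nu|$. This function is continuous on nonzero vectors. If $V=0$ or $g(\mu_0)\ge0$, a constant recommendation suffices.

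Otherwise take an accepted $\nu\le\mu_0$ of mass exactly $V/2$. If $g(\mu_0-\nu)\le0$, recommend the target on $\nu$ and the rival on the rest.

If $g(\mu_0-\nu)>0$, both signals are accepted, so $V=1$ and $|\nu|=1/2$. For $z\in[0,1]$ put $\nu^z=(1-z)\mu_0/2+z\nu$. Both $\nu^z$ and $\mu_0-\nu^z$ are nonnegative and have mass $1/2$. The function

$$
z\mapsto\max\{g(\nu^z),\,g(\mu_0-\nu^z)\}
$$

is negative at $0$ and positive at $1$. At a zero, one signal has $g=0$ and the other has $g\le0$. Recommend the target on the first and the rival on the second.

Every action-only scheme recommends the target with probability at most $V_1$, so Theorem 2 shows that the constant is optimal. ∎

## Appendix C. Tight Two-Action Instances

Let $c=\min\{r,1-r\}$, so that $\beta=(1-2c)/(1-c)$.

**Lemma 9 (Hard instances).** *For all integers $n\ge1$ and $M>1/c$, there is a two-action instance with integer payoffs in a range of length at most $M^{2n+2}$ such that $V=1$ and, for every $K$,*

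$$
V_K\le R_K(r)+\frac{\Delta}{c},\qquad\text{where }\Delta=\frac{3K}{n}+\frac2M .
$$

Letting $n$ and $M$ grow completes the proof of Theorem 2.

**Proof** Draw a level $i\in\{1,\dots,n\}$ uniformly, and then a state from the table. Omit states of probability zero.

| State | Probability given $i$ | $X$ | $Y$ |
|---|---|---|---|
| $Q_i$ | $c$ | $M^{2i}$ | $M^{2i-1}$ |
| $B_i$ | $r-c$ | $-M^{2i-1}$ | $0$ |
| $N_i$ | $1-r-c+1/M$ | $M^{2i}$ | $M^{2n+1}$ |
| $P_i$ | $c-1/M$ | $-M^{2i-1}$ | $M^{2n+1}$ |

Suppose the sender reveals the level. Mark $Q_i$ and $B_i$ and take $b=M^{2i}$. Credit minus debit equals

$$
M^{2i-1}\Big[c(M-1)-(r-c)-\big(c-\tfrac1M\big)(M+1)\Big]=M^{2i-1}\big(1-r-c+\tfrac1M\big)>0 .
$$

Hence $V=1$, with strict incentives.

*One accepted signal.* Let $\nu\neq0$ be accepted, with certificate $(b,\tau)$ from Lemma 7. Since $Y\ge0$, a negative threshold would give negative credit. So $b=M^{2j}$ for some level $j$.

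Call marked mass *regular* if it lies on $Q_i$ or $B_i$ with $i\le j$. Call unmarked mass regular if it lies on $Q_i$ or $N_i$ with $i\ge j$. Since $M\ge3$, a unit of mass contributes to $(C_b(\tau)-D_b(\nu-\tau))/b$ as follows:

- marked mass on $Q_j$ contributes at most $1$;
- other regular mass contributes at most $M^{-2}$;
- irregular marked mass contributes at most $1-M\le-1/2$;
- irregular unmarked mass contributes at most $M^{-2}-1\le-1/2$.

The total is nonnegative and $\nu(Q_j)\le1/n$. So the irregular mass of $\nu$ is at most $2/n+2|\nu|/M^2$.

*Several accepted signals.* Take accepted $\nu_1,\dots,\nu_K$ with sum at most $\mu_0$ and threshold levels $j_1,\dots,j_K$, assigning any level to a zero signal. Their total irregular mass is at most $2K/n+2/M^2\le\Delta-1/n-1/M$.

If $r\le1/2$, order the signals by increasing level and put $\theta_k=j_k/n$. If $r>1/2$, order them by decreasing level and put $\theta_k=1-j_k/n$. Let $W_k=\sum_{h\le k}|\nu_h|$ and $W=W_K$. We claim that

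$$
cW_k\le c\theta_k+\Delta,\qquad W-(1-c)W_{k-1}\le c+(1-2c)(1-\theta_k)+\Delta. \tag{4}
$$

Suppose $r\le1/2$, so that there are no $B$-states. The first left side is the marked mass of signals $1,\dots,k$. Its regular part lies on states $Q_i$ with $i\le j_k$, which have prior mass $c\theta_k$. The second left side is all marked mass together with the unmarked mass of signals $k,\dots,K$. Its regular part lies on $Q$-states or on states $N_i$ with $i\ge j_k$. These have prior mass at most $c+(1-2c)(1-\theta_k)+1/n+1/M$.

Suppose $r>1/2$, so that the $N$-states have total prior mass $1/M$. The first left side is the unmarked mass of signals $1,\dots,k$. Its regular part lies on states $Q_i,N_i$ with $i\ge j_k$, which have prior mass at most $c\theta_k+1/n+1/M$. The second left side is all unmarked mass together with the marked mass of signals $k,\dots,K$. Its regular part lies on $Q$-states, $N$-states, or states $B_i$ with $i\le j_k$. These have prior mass $c+1/M+(1-2c)(1-\theta_k)$.

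Adding the irregular mass proves (4) in both cases. Eliminate $\theta_k$ from (4), divide by $1-c$, and use $1/(1-c)=2-\beta$. This gives

$$
\beta W_k-W_{k-1}+(2-\beta)W\le1+\Delta/c .
$$

Multiply by $\beta^{k-1}$, with $\beta^0=1$, and sum over $k$. The first two terms telescope to $\beta^KW$. Since $\beta^K+(2-\beta)S_K=1+S_K$, we obtain $W\le R_K(r)(1+\Delta/c)$, which implies the claim. ∎

## Appendix D. A Safe Rival

**Proof of Theorem 4** Translate payoffs so that $Y\equiv0$.

*Guarantee.* Every marking minimizes $\langle Y,\tau\rangle$, so choose $T_t=\mu_t-U_t$. Put $\ell=V/(K+r)$. Give $I_0$ length $r\ell$ and each of $I_1,\dots,I_K$ length $\ell$. Define

$$
\nu_1=\int_{I_0}\mu_t\,dt+\int_{I_1}U_t\,dt,\qquad \nu_k=\int_{I_{k-1}}T_t\,dt+\int_{I_k}U_t\,dt\quad(k\ge2).
$$

Each signal has mass $\ell$, its first term is a marking, and the signals sum to at most $\mu_0$. For $k\ge2$, Proposition 1 gives acceptance.

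For $k=1$, note that $b_t\ge\mathrm{CVaR}^{\mu_t}_r(X)\ge0$. On $I_0$, both $U_t$ and $T_t$ therefore have nonnegative credit at $s_1$, so $\nu_1$ is accepted too. Hence $V_K\ge K\ell$.

*Tightness.* Fix an integer $M>1/r$ and draw $i\in\{1,\dots,n\}$ uniformly. Given $i$, let $X=M^{2i}$ with probability $1-r+1/M$, and $X=-M^{2i-1}$ otherwise. At level $i$ we have $r\,\mathrm{CVaR}_r(X)=M^{2i-1}(1-r+1/M)>0$, so $V=1$.

An accepted $\nu\ne0$ has a nonnegative lower $r$-quantile, say $b=M^{2j}$. It puts mass at least $(1-r)|\nu|$ on gains of levels at least $j$. Acceptance means $\langle(b-X)^+,\nu\rangle\le rb|\nu|$, so it puts mass at most $|\nu|/M$ on losses of levels above $j$.

Order $K$ jointly feasible accepted signals by increasing level. Let $\theta_k=j_k/n$, define $W_k$ and $W$ as before, and put $\delta=1/n+2/M$. Then

$$
(1-r)(W-W_{k-1})\le(1-r)(1-\theta_k)+\delta,
$$

$$
W_k+(1-r)(W-W_k)\le1-r(1-\theta_k)+\delta .
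$$

The first inequality counts the gains of levels at least $j_k$ used by signals $k,\dots,K$. The second counts all of signals $1,\dots,k$ and the gains used by later signals. Apart from mass $1/M$, these avoid the losses of levels above $j_k$, whose prior mass is $(r-1/M)(1-\theta_k)$.

Eliminating $\theta_k$ gives $W+r|\nu_k|\le1+\delta/(1-r)$. Averaging over $k$ gives $W(1+r/K)\le1+\delta/(1-r)$. Let $n$ and $M$ grow. ∎

## Appendix E. Three Actions and Precision Bounds

**Proof of Theorem 5** Let $p=(1-r)/2$. Draw a level $i\in\{1,\dots,n\}$ uniformly. Independently, draw a type in $\{1,2,3\}$ with probabilities $(p,p,r)$. Define functions of the type by

$$
Z_1=(1-G,\ G,\ 1),\qquad Z_2=(G,\ 1-G,\ 1).
$$

Set $X=Gi$ and $Y_h=X+Z_h$ for $h=1,2$. Note that $Z_1+Z_2\ge1$.

Given the level, $X$ is constant. Mark mass $\min(p,r)$ on type $h$ and the remaining mass $r-\min(p,r)$ on type 3. This shows that $r\,\mathrm{CVaR}_r(Z_h)\le r-G\min(p,r)<0$. Revealing the level therefore makes the target strictly optimal, and $V=1$.

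Now let $\nu\ne0$ be accepted and let $b$ be the lower $r$-quantile of $X$. By Lemma 7, each rival has a certificate with this threshold. For rival $h$, a unit of mass contributes to credit minus debit as follows, whether it is marked or not:

- where $X>b$, at most $0$, since $b-X-Z_h\le-1$;
- where $X=b$, at most $\max(-Z_h,0)$;
- where $X<b$, at most $-Z_h$, since $b-X\ge G\ge Z_h$.

Adding the two certificates gives $0\le(G-1)\,\nu(X=b)-\nu(X<b)$. Hence

$$
r|\nu|\le\nu(X\le b)\le G\,\nu(X=b)\le G/n .
$$

Sum over the $K$ signals. ∎

**Proof of Theorem 6** Part 1 follows from Theorem 4.

For part 3, $H+1$ labels attain $V$ because $X$ takes at most $H+1$ values. Conversely, Theorem 5 with $n=\lfloor H/G\rfloor-1$ forces $K\ge(1-\epsilon)rn/G$. Further rivals can be copies of $Y_1$.

For the lower bound in part 2, let $\epsilon<c$. Apply Lemma 9 with

$$
M=\Big\lceil\frac{4}{c(c-\epsilon)}\Big\rceil,\qquad n=\Big\lfloor\frac12\log_MH\Big\rfloor-1,
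$$

and translate the payoffs into $[0,H]$. Since $R_K(r)\le1-c$, the inequality $V_K\ge1-\epsilon$ requires $\Delta\ge c(c-\epsilon)$. Thus $K\ge c(c-\epsilon)n/6$.

For the upper bound in part 2, we splice signals whose debits are nearly equal. Put $\delta=\epsilon/2$. For each accepted posterior $\mu$ of an optimal scheme, with threshold $b$ and parts $T,U$, let

$$
E=\mu-T,\qquad h=\frac{D_b(E)}{1-r}\in[0,H].
$$

Round $h$ down to an element $g$ of $\{0,\delta,\delta(1+\delta),\delta(1+\delta)^2,\dots\}$, and call $g$ the *class* of $\mu$. There are $O(\epsilon^{-1}\log(2H/\epsilon))$ classes.

We construct $\zeta$ of mass $1-r$ such that

$$
T+\zeta\le(1+\delta)\mu,\qquad C_b(T)\ge(1-r)g\ge D_b(\zeta). \tag{5}
$$

The credit bound follows from Lemma 7, since $C_b(T)\ge D_b(E)$.

If $g>0$, take $\zeta=(E+\delta U)/(1+\delta)$. Its debit is $(1-r)h/(1+\delta)\le(1-r)g$.

If $g=0$, integrality of the payoffs gives $E(X<b)\le D_b(E)<(1-r)\delta$. Form $\zeta$ by deleting the mass of $E$ on $\{X<b\}$ and adding a multiple of $U$ of the same mass. Its debit is zero. In both cases $\zeta\le E+\delta U$, which proves (5).

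Let $J=\lceil2/\epsilon\rceil$. Form a sorted layout for each class separately and cut it into equal intervals $I_0,\dots,I_J$. For $k=1,\dots,J$, define

$$
\nu_k=\frac1{1+\delta}\Big(\int_{I_{k-1}}T_t\,dt+\int_{I_k}\zeta_t\,dt\Big).
$$

At the separator $s_k$, each $T_t$ in the first integral has credit at least $(1-r)g$. Each $\zeta_t$ in the second has debit at most $(1-r)g$. So $\nu_k$ is accepted.

By (5), the signals from all classes sum to at most $\mu_0$. Their total mass is $JV/((J+1)(1+\delta))\ge(1-\epsilon)V$, and each class uses $J$ labels. ∎

## Appendix F. Beyond a Single CVaR Level

A spectral receiver has a nonincreasing weight $\varphi\ge0$ on $(0,1)$ with integral one. Her value is

$$
\rho(\mu,Z)=\min_{w}\int_0^1\varphi(p)\,Z(w(p))\,dp, \tag{6}
$$

where $w:(0,1)\to\Omega$ ranges over maps that carry Lebesgue measure to $\mu$. By the rearrangement inequality, any map that sorts $Z$ in increasing order attains the minimum.

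**Proposition 10 (Spectral receivers).** *Suppose that, for some $r\in(0,1]$ and $a>0$, the weight $\varphi$ takes values in $[a,\kappa a]$ on $(0,r)$ and vanishes above $r$. Then every two-action instance satisfies $V_1\ge V/(1+\kappa)$. In contrast, for $\varphi(p)=2(1-p)$ we have $\inf V_K/V=0$ for every $K$, even with a safe rival.*

The first statement covers every finite mixture of CVaR levels. A single level has $\kappa=1$.

**Proof** An optimal scheme can be taken finite (Chen, 2026, Lemma 4). Use its sorted layout, with $b_t$ and $U_t$ defined at level $r$.

Choose a minimizer in (6) for $(\mu_t,Y)$, and let $\sigma_t$ be the image of $\varphi(p)\,dp$ under it. Then $\sigma_t\le\kappa a\mu_t$. Capping $X$ at $b_t$ does not change its quantiles below $r$, so

$$
\langle\min(X,b_t),\sigma_t\rangle\ge\rho(\mu_t,\min(X,b_t))=\rho(\mu_t,X)\ge\langle Y,\sigma_t\rangle .
$$

Put $\ell=V/(1+\kappa)$, and give $I_0$ and $I_1$ the lengths $\kappa\ell$ and $\ell$. Let $X'=\min(X,s_1)$ and let $\sigma$ be the average of $\sigma_t$ over $I_0$. Then $\langle X',\sigma\rangle\ge\langle Y,\sigma\rangle$.

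Order the states by $X'$. Cut $(0,r)$ into consecutive intervals whose $\varphi$-integrals are the numbers $\sigma(\omega)$ in that order. Let $\nu'(\omega)$ be $\ell$ times the length of the interval for $\omega$. Then

$$
|\nu'|=r\ell,\qquad \nu'\le\ell\sigma/a\le\int_{I_0}\mu_t\,dt .
$$

So $\nu=\nu'+\int_{I_1}U_t\,dt$ is feasible and has mass $\ell$. On the added mass $X'$ equals its upper bound $s_1$. Placing that mass on $(r,1)$ thus completes a map for $\nu/\ell$ that sorts $X'$. By (6),

$$
\rho(\nu/\ell,X)\ge\rho(\nu/\ell,X')=\langle X',\sigma\rangle\ge\langle Y,\sigma\rangle\ge\rho(\nu/\ell,Y).
$$

This proves the first statement.

For $\varphi(p)=2(1-p)$, the value of a payoff is the expected minimum of two independent copies. Take states $0,\dots,n$ and $Y\equiv1$. Let $X(0)=0$, and for $i\ge1$ let $X(i)=4^i$ and $\mu_0(i)=2^{-i}/n$.

The prior is the average of $n$ posteriors, where the $i$th puts mass $2^{-i}$ on state $i$ and the rest on state $0$. Each gives the target value $1$, so $V=1$. Every accepted $\nu\le\mu_0$ satisfies

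$$
|\nu|^2\le\sum_{i,j\ge1}\nu(i)\nu(j)4^{\min(i,j)}\le\frac1{n^2}\sum_{i,j=1}^n2^{-|i-j|}\le\frac3n .
$$

Hence $V_K\le K\sqrt{3/n}$. ∎

## Appendix G. Limitations

The guarantees assume that the sender values the target equally in all states, and some such assumption is needed. In Appendix C, all accepted mass on the states $P_i$ is irregular. A sender who values only those states therefore obtains a vanishing fraction of the optimum from any fixed number of labels.

We have not determined the optimal dependence on $\epsilon$ in part 2 of Theorem 6. We also do not claim that the factor $1+\kappa$ in Proposition 10 is tight for $\kappa>1$.
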